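# Potential or Monotone: A Dichotomy and an Exact Throughput Formula for Scale-Invariant Scheduling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that maximizes a weighted sum rate is specified by the rule that turns queue lengths into weights. We determine which rules keep full throughput when several groups of users share one channel and each group applies the rule to its own queues. The rules are assumed to be homogeneous and locally Lipschitz. Channel states and arrivals are i.i.d., with bounded rates. With two or more groups, the queues are rate stable throughout the interior of every ergodic rate region if and only if empty queues get zero weight and the rule is a gradient field or a monotone operator. We then compute the exact fraction of the rate region that a rule guarantees for all numbers of groups. The fraction is zero if an empty queue can get positive weight. Otherwise it is one for monotone rules, and for all other rules it is a worst-case ratio of two integrals over closed curves in the queue space. The converse statements need only a fixed finite set of rate vectors. In an application example, the guaranteed fraction drops from 1 to below 3/5 as a parameter crosses a threshold.

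## I. Introduction

A base station with randomly arriving traffic must decide in every time slot how to divide a varying channel among its users. A standard method is to compute weights from the queue lengths and to transmit at a rate vector of maximal weighted sum. This requires no knowledge of the channel or traffic statistics. The basic design question is which weights make the scheduler *throughput-optimal*, that is, stable for all arrival rates inside the ergodic rate region.

Many sufficient conditions are known. They cover the queue lengths themselves [1], functions of the individual queues [2], symmetric linear maps [3], and gradients of general cost functions [4], [5]. In all of these works the weights have a potential, which serves as a Lyapunov function. Leonardi [5] names a necessary and sufficient condition as the long-term goal of this line of work.

Zhou and Wunder [6] proposed such a condition, and it was later carried over to networks [7]. They require only that the normalized weights vary slowly and become negligible on bounded queues. Their argument treats integrable weight fields first and then approximates a general field by an integrable one. This raises the question whether a potential is needed at all, and what can replace it.

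In this paper we answer the question for homogeneous, locally Lipschitz rules in systems made up of groups, such as cooperating cells or network slices. Each group computes its weights from its own queues. We obtain two results.

1. With two or more groups, a rule is throughput-optimal, in the sense of rate stability, exactly if it vanishes on empty queues and is a gradient field or a monotone operator.
2. For every such rule we find the exact fraction of the rate region that is guaranteed for all numbers of groups. If the rule vanishes on empty queues but is not monotone, the fraction is determined by the circulation of the weight field, however slight the violation of monotonicity is.

In particular, the conditions of [6] are not sufficient, and a potential is not necessary. We do not obtain a complete criterion for a single group in which all weights are coupled.

Several ingredients come from earlier work. That fluctuating weights waste rate is the idea behind the necessity argument of [6]. Our Lyapunov function for monotone rules is the gap function used for best-response dynamics in stable games [8] and for the Frank–Wolfe method [9]. The role of integrability against an adversary is discussed by Hart and Mas-Colell [10]. Attracting cycles of best-response dynamics are known in particular games [11], [12], and our local test for cycles is related to $H$-stability of matrices [13]. An exact throughput fraction of a different kind is known for greedy maximal scheduling [14]. We also use fluid limits [15], [16] and a trapping argument from stochastic approximation [17]. Our main contribution is the converse, which applies to every rule outside the two classes and attains the exact loss under fixed statistics.

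Section II gives the model. Section III contains the sufficient conditions, and Section IV the matching converse statements. Section V presents applications and Section VI concludes. The proofs are in the Appendix.

**Notations:** Inequalities between vectors hold componentwise, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a unit vector and $\mathbf 1$ is the all-ones vector. $D\mu$ denotes the Jacobian of $\mu$. A *regular point* of $\mu$ is a point $p>0$ at which $\mu$ is differentiable.

## II. System Model

### A. Physical layer

A base station serves $N$ users. In slot $n$ it observes the channel state $h(n)$ and selects a rate vector $r(n)$ from a nonempty compact set $\mathcal C(h(n))\subset\mathbb R^N_+$. These sets are uniformly bounded. As in [6], they need not be convex. The ergodic rate region is

$$\mathcal C=\{r\ge0:\ w^Tr\le\sigma(w)\ \ \forall w\ge0\},\qquad \sigma(w)=\mathbb E\Big\{\max_{r\in\mathcal C(h(n))}w^Tr\Big\}.$$

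### B. Medium Access Control (MAC) layer

The arrivals $a(n)\in\mathbb R_+^N$ are bounded and have mean $\rho$. The pairs $(h(n),a(n))$ are i.i.d., and

$$q(n+1)=[q(n)-r(n)+a(n)]^+ .$$

**Definition 1.** A *rule* of degree $\alpha\ge1$ for $M$ users is a locally Lipschitz map $\mu:\mathbb R^M_+\to\mathbb R^M_+$ with $\mu(tq)=t^\alpha\mu(q)$ for $t\ge0$ and $\mu(q)\ne0$ for $q\ne0$.

Under a rule for $N$ users the scheduler selects

$$r(n)\in\arg\max_{r\in\mathcal C(h(n))}\mu(q(n))^Tr .$$

Ties may be broken using the past and the current channel state.

The *composition* of two rules of the same degree is $(\mu\oplus\nu)(q,q')=(\mu(q),\nu(q'))$. We write $\mu^{\oplus k}$ for the composition of $k$ copies of $\mu$. The $k$ groups share one channel, whose rate sets may couple them arbitrarily.

### C. Stability

**Definition 2.** The system is *rate stable* if $q(n)/n\to0$ almost surely, and *strongly stable* if $\sup_n\mathbb E\|q(n)\|<\infty$. It *diverges* if $\liminf_n\|q(n)\|/n>0$ with positive probability. Each property is required for every initial state and every tie-breaking.

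A rule is *throughput-optimal* if the system is rate stable for every channel and every arrival law with $\rho\in\operatorname{int}\mathcal C$. This is the notion of full throughput used in [3], [16]. The *guaranteed fraction* $\Gamma(\mu)$ is the supremum of the $\gamma\in[0,1]$ such that every $\mu^{\oplus k}$ is rate stable whenever $\rho\in\gamma\operatorname{int}\mathcal C$.

Our converse statements have the following strong form. A rule *fails at load $\gamma$* if the system diverges for some fixed finite set of rate vectors and some bounded i.i.d. arrivals with $\rho\in\gamma\operatorname{int}\mathcal C$. This also excludes positive recurrence, which is the notion of stability used in [6].

## III. Stability Conditions

**Definition 3.** A rule $\mu$ is

1. *proper* if $\mu_i(q)=0$ whenever $q_i=0$;
2. *potential* if it is a gradient field on the open orthant;
3. *monotone* if $(\mu(q)-\mu(q'))^T(q-q')\ge0$ for all $q,q'$;
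4. *positive definite* if it is monotone and $\liminf_{t\downarrow0}v^T(\mu(q+tv)-\mu(q))/t>0$ for all $q$ and all $v\neq0$ that vanish where $q$ does.

All four properties are preserved by composition. Regular points have full measure by Rademacher's theorem. Mollification then shows that $\mu$ is potential exactly if $D\mu$ is symmetric at all regular points. Likewise, $\mu$ is monotone exactly if $D\mu+D\mu^T$ is positive semidefinite there.

The normalized weights of a rule are a Lipschitz function of $q/\|q\|$. Hence a rule satisfies the two conditions of [6, Theorem 1] exactly if it is proper.

The next quantity measures how far a rule is from being potential.

**Definition 4.** The *circulation ratio* $\kappa(\mu)$ is the largest $\kappa\in[0,1]$ such that

$$\int_0^T\mu(x(t))^T\rho\,dt\ \ge\ \kappa\int_0^T\mu(x(t))^T\big(\rho-\dot x(t)\big)\,dt \tag{1}$$

for all $T>0$, all $\rho\in\mathbb R^M_+$ and all closed Lipschitz curves $x:[0,T]\to\mathbb R^M_+$ with $\dot x\le\rho$.

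Here $\rho-\dot x$ is a periodic service that just carries the load $\rho$. The definition involves only one group and no channel. We have $\kappa(\mu)=1$ exactly if $\oint\mu^Tdx\ge0$ on all closed curves, that is, exactly if $\mu$ is potential.

**Theorem 1.** *Let $\mu$ be a proper rule and $k\ge1$.*

1. *If $\mu$ is potential or monotone, then $\mu^{\oplus k}$ is throughput-optimal.*
2. *If $\mu$ is potential or positive definite, then $\mu^{\oplus k}$ is strongly stable for all $\rho\in\operatorname{int}\mathcal C$.*
3. *In every case, $\mu^{\oplus k}$ is rate stable for all $\rho\in\kappa(\mu)\,\mathcal C$.*

*Proof:* See Appendix A. ∎

The potential case is essentially known [4]–[6]. In the monotone case the Lyapunov function is $\sigma(\mu(q))-\mu(q)^T\rho$. It depends on the statistics, but the scheduler never has to evaluate it.

## IV. Necessity of Stability Conditions

We begin with two obstructions that apply to any rule, composed or not.

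**Definition 5.** A real $2\times2$ matrix $A$ is *rotating* if $\det A>0>\det(A+A^T)$. A regular point $p$ is a *rotation point* of $\mu$ if there is a matrix $U$ with two columns such that $U^T\mu(p)=0$ and $U^TD\mu(p)U$ is rotating.

**Theorem 2.**

1. *A rule that is not proper fails at every load $\gamma\in(0,1]$.*
2. *A rule with a rotation point fails at load $1$.*

*Proof:* See Appendix B. ∎

A rotation point requires asymmetry and indefiniteness at the same queue state. A single group may show these two defects at different states. Two groups can occupy both states at once, and this gives the dichotomy.

**Theorem 3.** *For a rule $\mu$ the following are equivalent.*

1. *$\mu^{\oplus k}$ is throughput-optimal for some $k\ge2$.*
2. *$\mu^{\oplus k}$ is throughput-optimal for all $k\ge1$.*
3. *$\mu$ is proper, and it is potential or monotone.*

*If 3) is violated, then $\mu^{\oplus k}$ fails at load $1$ for every $k\ge2$.*

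*Moreover, let $\mu$ and $\nu$ be rules of the same degree, each for at least two users and real-analytic on the open orthant. Then $\mu\oplus\nu$ is throughput-optimal if and only if $\mu\oplus\nu$ satisfies 3).*

*Proof:* See Appendix C. ∎

By part 2) of Theorem 1, the choice of stability notion in Theorem 3 can matter only for monotone rules that are neither potential nor positive definite.

**Corollary 1.** *Let a family of throughput-optimal rules of a common degree be closed under composition. Then all its members are potential, or all its members are monotone.*

*Proof:* Otherwise some composition of two members is neither potential nor monotone. Two copies of it contradict Theorem 3. ∎

We now determine how much throughput is lost outside the two classes.

**Theorem 4.** *For every rule $\mu$,*

$$\Gamma(\mu)=\begin{cases}0&\text{if $\mu$ is not proper,}\\ 1&\text{if $\mu$ is proper and monotone,}\\ \kappa(\mu)&\text{if $\mu$ is proper and not monotone.}\end{cases}$$

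*In the last case, for every $\gamma\in(\kappa(\mu),1]$ some $\mu^{\oplus k}$ fails at load $\gamma$.*

*Proof:* See Appendix D. ∎

The difficulty is that the rate set is fixed. All rate vectors used along a bad curve in (1) are available at all times, and the scheduler itself must select them in the right order. For a monotone rule this cannot produce divergence, whatever the value of $\kappa(\mu)$. For any other rule with $\kappa(\mu)<1$, we use the failure of monotonicity to build a clock out of queues. The clock takes a negligible share of the weighted traffic and leads many other groups around the bad curve.

## V. Applications

### A. One-way priorities

Let a secondary user yield to a primary user whose weight ignores the secondary queue:

$$\mu^b(q_1,q_2)=\Big(q_1,\ \frac{b\,q_2^2}{q_1+q_2}\Big),\qquad b>0 .$$

This rule is proper. With $s=q_2/(q_1+q_2)$, its Jacobian $J$ satisfies

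$$J=\begin{pmatrix}1&0\\-bs^2&bs(2-s)\end{pmatrix},\qquad \det(J+J^T)=bs\,(8-4s-bs^3).$$

The rule is never potential. For $b\le4$ it is positive definite, so any number of groups is strongly stable in $\operatorname{int}\mathcal C$. For $b>4$ it is not monotone near $s=1$.

To bound $\kappa(\mu^b)$, take $\rho=(1,1)$ and let the queues fill from $0$ to $(1,1)$ without service. Then empty the first queue and afterwards the second, in a time tending to zero. The two integrals in (1) tend to $(2+b)/4$ and $(1+b)/2$. Theorem 4 gives

$$\Gamma(\mu^b)=1\quad(b\le4),\qquad\qquad \Gamma(\mu^b)\le\frac{2+b}{2+2b}<\frac35\quad(b>4).$$

### B. Two and three users

Every proper rule for two users is throughput-optimal when it runs alone. Indeed, homogeneity gives $\mu^Tdq/(\mu^Tq)=d\log(q_1+q_2)+f(s)\,ds$ with a Lipschitz function $f$. This form has a primitive $\Phi$, and $\nabla e^{(1+\alpha)\Phi}$ is a proper potential rule that makes the same decisions as $\mu$. Hence $k\ge2$ cannot be relaxed in Theorem 3.

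Now add one ordinary user and consider the rule $(\mu^b(q_1,q_2),q_3)$. It is monotone for $b\le4$. For $b>4$, choose $(q_1,q_2)>0$ at which $J$ is rotating. Let $U$ be the $2\times2$ identity with the row $-(\mu^b)^T/q_3$ appended. The matrix in Definition 5 is $J+\mu^b(\mu^b)^T/q_3^2$, which is rotating for large $q_3$.

This three-user rule is therefore throughput-optimal if and only if $b\le4$. It satisfies the hypotheses of [6, Theorem 1] for every $b$, so that theorem does not hold as stated.

### C. Mixing the two classes

The gradient $\nu$ of $q_1^4+10q_1^2q_2^2+q_2^4$ is a proper potential rule of degree $3$, and it is not monotone at $(1,1)$. The rule $\mu=(q_1^3+q_1q_2^2,\ q_2^3+2q_1^2q_2)$ is proper and monotone, and it is not potential.

Each of these rules is throughput-optimal with any number of copies of itself. By Theorem 3, $\mu\oplus\nu$ is not throughput-optimal.

### D. Cone schedules

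The cone schedules of [3] use the signed weights $Bq$, on rate sets that are closed under setting coordinates to zero. Theorem 5.1 of [3] assumes that $B$ is symmetric and positive definite with nonpositive off-diagonal entries.

In the i.i.d. model, symmetry can be dropped. If $B+B^T$ is positive definite and the off-diagonal entries of $B$ are nonpositive, the system is strongly stable for all $\rho\in\operatorname{int}\mathcal C$. This is shown at the end of Appendix A.

## VI. Conclusions

Among homogeneous, locally Lipschitz rules, exactly two classes keep full throughput under composition: the proper gradient fields and the proper monotone fields. For every other proper rule, the circulation ratio is the exact guarantee over all numbers of groups. The exact loss for a fixed number of groups remains open. So do a complete criterion for a single fully coupled group and the case of rules without scale invariance.

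## VII. Appendix

### A. Proof of Theorem 1

The hypotheses pass to compositions, and so does (1) by summation over the groups. We may therefore take $k=1$. Put

$$H_n(w)=\max_{r\in\mathcal C(h(n))}w^T(r-a(n)),\qquad H(w)=\sigma(w)-w^T\rho,$$

$$Z(L)=\max_{n\le L}\Big(\Big\|\sum_{j<n}(a(j)-\rho)\Big\|+\max_{\|w\|\le1}\Big|\sum_{j<n}\big(H_j(w)-H(w)\big)\Big|\Big).$$

The functions $H_n$ have a common Lipschitz constant. The strong law of large numbers therefore gives $Z(L)/L\to0$ almost surely.

**Lemma 1.** *Consider a sequence of sample paths and integers $L\to\infty$ with $q(0)/L$ bounded and $Z(L)/L\to0$. Along a subsequence, $q(\lfloor Lt\rfloor)/L$ converges uniformly on $[0,1]$ to a Lipschitz curve $x$. With $w=\mu(x)$, at almost every $t$,*

$$\dot x\le\rho,\qquad -u^T\dot x\le H(u)\ \ \forall u\ge0,\qquad -w^T\dot x=H(w). \tag{2}$$

*Proof:* Write $\Delta q(n)=q(n+1)-q(n)=a(n)-r(n)+z(n)$. Here $0\le z(n)\le r(n)$, and $z_i(n)>0$ only if $q_i(n+1)=0$. The increments are bounded, so the Arzelà–Ascoli theorem gives the limit. The first two relations follow by summing $\Delta q(n)\le a(n)$ and $-u^T\Delta q(n)\le H_n(u)$.

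For the third, fix a point $t\in(0,1)$ of differentiability and $\eta>0$. For small $\delta$ and large $L$, all slots $n\in[Lt,L(t+\delta)]$ satisfy $\|\mu(q(n)/L)-w(t)\|\le\eta$. They also satisfy $w(t)^Tz(n)=0$, because $w_i(t)>0$ implies $x_i(t)>0$. By homogeneity, $r(n)$ maximizes $\mu(q(n)/L)^Tr$. Hence

$$-w(t)^T\Delta q(n)\ge H_n(w(t))-O(\eta).$$

Sum over these slots and let $L\to\infty$, $\delta\to0$ and $\eta\to0$. ∎

Rate stability follows once we show that $x(0)=0$ implies $x(1)=0$ for all such curves.

*Part 1).* Since $\rho\in\operatorname{int}\mathcal C$, we have $H(w)>0$ for all nonzero $w\ge0$. The function $V(x)=x^T\mu(x)/(1+\alpha)$ is positive for $x\ne0$, because $\mu$ is proper. If $\mu$ is potential, integration along rays gives $\nabla V=\mu$. Then $\frac d{dt}V(x)=-H(w)\le0$.

If $\mu$ is monotone, consider a time $t$ at which (2) holds and the Lipschitz functions $w$ and $H(w)$ are differentiable. By (2), the function $s\mapsto H(w(s))+w(s)^T\dot x(t)$ is nonnegative and vanishes at $s=t$. Its derivative there is zero, so

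$$\frac d{dt}H(w)=-\dot w^T\dot x\le0. \tag{3}$$

In both cases a curve that starts at $0$ stays there.

*Part 2).* Let $W=V^{1/(1+\alpha)}$ or $W=(H\circ\mu)^{1/\alpha}$, respectively. Then $W$ is continuous, homogeneous of degree one and comparable to the norm.

Moreover, $W(x)$ decreases strictly while $x\ne0$. This is clear in the potential case. In the other case, $\dot x\neq0$ by (2), and $\dot x$ vanishes where $x$ does. Also $\dot w=\lim_{s\downarrow0}(\mu(x+s\dot x)-\mu(x))/s$, so (3) is strict.

Put $L=\lceil W(q(0))\rceil$. There are $\lambda<1$, $\epsilon>0$ and an integer $L_0$ such that $L>L_0$ and $Z(L)\le\epsilon L$ imply $W(q(L))\le\lambda L$. Otherwise Lemma 1 would give a curve with $W(x(1))\ge W(x(0))=1$.

We always have $W(q(L))=O(L)$, and $\Pr\{Z(L)>\epsilon L\}\to0$. After enlarging $L_0$ and $\lambda<1$ we obtain

$$\mathbb E\lceil W(q(L))\rceil^3\le\lambda^3L^3\qquad(L>L_0).$$

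Apply this to consecutive blocks of slots. By Minkowski's inequality, the hitting time $\tau$ of the compact set $\{W\le L_0\}$ satisfies $\mathbb E\tau^3\le L^3/(1-\lambda)^3$. In particular, an excursion from this set lasts more than $j$ slots with probability $O((1+j)^{-3})$. Decomposing according to the last visit up to time $n$ gives

$$\mathbb E\|q(n)\|\le\big(\|q(0)\|+O(n)\big)\Pr\{\tau>n\}+\sum_{j\ge0}O\big((1+j)^{-2}\big),$$

which is bounded in $n$.

*Part 3).* We may assume $\kappa=\kappa(\mu)>0$. Let $x(0)=0$, and close the curve by returning from $x(1)$ to $0$ along a ray in a time tending to zero. By (1) and (2),

$$\int_0^1w^T\rho\,dt\ \ge\ \kappa\int_0^1\sigma(w)\,dt+\kappa V(x(1)).$$

Since $\rho\in\kappa\,\mathcal C$, we have $w^T\rho\le\kappa\sigma(w)$. Hence $V(x(1))=0$. ∎

*Cone schedules.* In the setting of Section V-D, $r(n)-z(n)$ lies in the convex hull of the rate set. So the second relation in (2) holds for all $u\in\mathbb R^N$. For the third it suffices that $w(t)^Tz(n)\le0$, which holds because $(Bx)_i\le0$ when $x_i=0$. Finally, write $w=w^+-w^-$. Then $H(w)=H(w^+)+\rho^Tw^->0$ for $w\neq0$. The proof of part 2) now applies unchanged.

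### B. Proof of Theorem 2

We write rate vectors as $\rho-v$ and call $v$ an *increment*. At the state $x$ the scheduler maximizes the *score* $-\mu(x)^Tv$. The following lemma reduces divergence to the construction of a trap for the dynamics $\dot x=v-cx$.

**Lemma 2.** *Let $c>0$ and $\gamma\in(0,1]$. Let $\mathcal V\subset\mathbb R^N$ be compact, let $\rho>0$ dominate all $v\in\mathcal V$, and let $E$ be an affine subspace containing $\mathcal V/c$. Let $b_1,\dots,b_J$ have locally Lipschitz gradients on a relatively open set $O\subset E$. Assume that*

$$\mathcal T=\{x\in O:\ b_j(x)\le0\ \ \forall j\}$$

*is a compact subset of the open orthant and contains a point $x^0$ at which all $b_j$ are negative. Assume that for every $x\in\mathcal T$, every $v\in\mathcal V$ of maximal score satisfies*

$$\nabla b_j(x)^T(v-cx)<0\quad\text{whenever } b_j(x)=0, \tag{4}$$

$$-\mu(x)^Tv>(1/\gamma-1)\,\mu(x)^T\rho . \tag{5}$$

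*Then $\mu$ fails at load $\gamma$.*

*Proof:* Let $\Pi$ be the orthogonal projection onto $E$, and put $\mathcal T_\epsilon=\{x:\Pi x\in\mathcal T,\ \|x-\Pi x\|\le\epsilon\}$. Choose $\epsilon>0$ so small that $\mathcal T_\epsilon$ lies in the open orthant and all $b_j(x^0)<-2\epsilon$. By compactness we can also ensure the following, for every $x\in\mathcal T_\epsilon$ and every $v$ whose score is within $\epsilon$ of the maximum:

- $\nabla b_j(\Pi x)^T(v-c\Pi x)\le0$ whenever $b_j(\Pi x)\ge-2\epsilon$;
- $\mu(x)^T(\rho-v)>\mu(x)^Tr^\circ$, where $r^\circ=(1+\epsilon)\rho/\gamma$.

Choose a finite $\mathcal V'\subset\mathcal V$ that contains such a $v$ for every $x\in\mathcal T_\epsilon$. The rate set is $(\rho-\mathcal V')\cup\{r^\circ\}$, so $\rho\in\gamma\operatorname{int}\mathcal C$. Let the arrivals have mean $\rho$ and a positive density on a cube $(0,C_a)^N$, where $C_a-1$ exceeds all rates.

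For a large $n_0$ put $x_n=q(n)/(c(n_0+n))$, and suppose first that $x_0$ is close to $x^0$. While $x_n\in\mathcal T_\epsilon$, no queue empties and $r^\circ$ is not used. Thus

$$x_{n+1}=x_n+\frac{v_n-cx_n+a(n)-\rho}{c\,(n_0+n+1)},\qquad v_n\in\mathcal V'.$$

Stop the process when it leaves $\mathcal T_\epsilon$. For large $n_0$, the steps are shorter than the distance from $\mathcal T$ to $E\setminus O$.

Since $v_n/c\in E$, the vector $(n_0+n)(x_n-\Pi x_n)$ is a centered random walk. By the strong law, $\|x_n-\Pi x_n\|<\epsilon$ for all $n$, with probability tending to one as $n_0\to\infty$.

The increment of $b_j(\Pi x_n)$ is the sum of a drift, a martingale difference of size $O(1/(n_0+n))$, and a remainder $O((n_0+n)^{-2})$. The drift is nonpositive above the level $-2\epsilon$. By Doob's inequality, the $J$ martingales stay in $[-\epsilon/4,\epsilon/4]$ with probability tending to one. On this event no $b_j(\Pi x_n)$ reaches $-\epsilon$ if $n_0$ is large. Hence, with positive probability, $x_n$ stays in $\mathcal T_\epsilon$ forever and $q(n)$ grows linearly.

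Finally, the increment $a(n)-r(n)$ has a positive density on $(0,1)^N$, whichever rate is selected. From any initial state the chain can therefore reach every neighborhood of every componentwise larger point. This includes $cn_0x^0$ for large $n_0$. ∎

The next lemma provides an oscillator. It consists of a menu of inputs $u(y')$ with costs $f(y')$, in which the best choice at the state $y$ is $y'=y$.

**Lemma 3.** *Let $A$ be rotating. There are a closed annulus $\mathcal Y\subset\mathbb R^2$, a closed curve $\mathcal O$ in its interior, and smooth functions $u:\mathcal Y\to\mathbb R^2$, $\ f,G:\mathcal Y\to(0,\infty)$, $\ \Lambda:\mathcal Y\to[0,\infty)$ and $\Theta:\mathcal Y\to\mathbb R/2\pi\mathbb Z$ with the following properties.*

1. *$u(y')^TAy-f(y')=G(y)-\mathcal D(y,y')$, where $\mathcal D\ge0$ vanishes exactly for $y'=y$.*
2. *On $\mathcal O$ we have $\Lambda=0$ and $\nabla\Theta^Tu=1$. Off $\mathcal O$ we have $\Lambda>0$ and $\nabla\Lambda^Tu<0$.*

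*Proof:* The statement is invariant under $A\mapsto T^TAT$ for invertible $T$. Take as a basis two null vectors of the indefinite form $y^TAy$, with suitable signs. Then

$$A=\begin{pmatrix}0&-a_1\\a_2&0\end{pmatrix},\qquad a_1,a_2>0,\quad a_1\ne a_2 .$$

For small $\varepsilon$, the function

$$g(m)=\frac{m_1^2}{2a_2}+\frac{m_2^2}{2a_1}+\varepsilon\,m_1m_2(1-\|m\|^2)$$

is strictly convex on the unit disc and has its minimum $0$ at the origin. Put

$$u(y)=\nabla g(Ay),\qquad G(y)=g(Ay),\qquad f(y)=u(y)^TAy-G(y).$$

On $\{0<\|Ay\|<1\}$, strict convexity gives property 1) and the positivity of $f$ and $G$.

In the variable $m=Ay$, the equation $\dot y=u(y)$ reads $\dot m=(-m_2,m_1)+O(\varepsilon)$. Let $\varrho=\|m\|$. Averaging over a circle shows that one revolution changes $\varrho^2/2$ by

$$\tfrac\pi2\,\varepsilon\,(a_2-a_1)\,\varrho^2(2-3\varrho^2)+O(\varepsilon^2),$$

where the error bound also holds for the derivative in $\varrho$. Choose $\varepsilon$ small with $\varepsilon(a_2-a_1)>0$. The implicit function theorem gives a hyperbolic attracting cycle $\mathcal O$ near $\varrho^2=2/3$. Multiply $g$ by a positive constant so that the period is $2\pi$.

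Near $\mathcal O$ there are smooth coordinates $(\Theta,d)$ in which $\mathcal O=\{d=0\}$ and

$$\dot\Theta=1+O(d),\qquad \dot d=b(\Theta)d+O(d^2).$$

The mean $\bar b$ of $b$ is negative. Take $\Lambda=d^2\exp\big(2\int_0^\Theta(\bar b-b)\big)$ and a sufficiently thin annulus $\mathcal Y$. ∎

*Proof of part 2).* Let $p$ and $U$ be as in Definition 5. Apply Lemma 3 to $A=-U^TD\mu(p)U$. Put $b=p^T\mu(p)>0$ and $c=\gamma=1$. The span $E$ of $p$ and the columns of $U$ has dimension three. For small $\delta>0$ we use the states and increments

$$x=z(p+\delta Uy),\qquad v(y')=f(y')\,p/b+\delta^{-1}Uu(y'),\qquad y'\in\mathcal Y .$$

Fix $0<z_-<\min f/b$ and $z_+>\max f/b$. Fix $l>0$ with $\{\Lambda\le l\}\subset\operatorname{int}\mathcal Y$. Define $\mathcal T$ by $\Lambda(y)\le l$ and $z_-\le z\le z_+$.

As $\delta\to0$, the score of $v(y')$ equals $z^\alpha\big(G(y)-\mathcal D(y,y')+o(1)\big)$, uniformly on $\mathcal T$. The maximal score is therefore positive, which is (5), and every maximizer satisfies $y'=y+o(1)$. The dynamics $\dot x=v-x$ reads

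$$\dot z=f(y')/b-z,\qquad z\dot y=\delta^{-2}u(y')-f(y')\,y/b .$$

So (4) holds for small $\delta$. Lemma 2 applies with any large $\rho$. ∎

*Proof of part 1).* Let $p_i=0<\mu_i(p)$. Take $\rho=p+\mathbf 1$ and the two rate vectors $2\rho/\gamma$ and $r^1=\mathbf 1+Le_i$. For large $L$, the scheduler selects $r^1$ on a conical neighborhood of $p$.

While it does so, each queue is a reflected random walk, and the noise-free path from $n_0p$ is $(n_0+n)p$. Reflection is Lipschitz in the supremum norm, so

$$\|q(n)-(n_0+n)p\|=O\big(\|q(0)-n_0p\|+Z(n)\big).$$

If $n_0$ is large and $q(0)-n_0p$ is bounded, the process therefore stays in the cone forever and grows linearly, with positive probability. With arrivals as in Lemma 2, such a starting point can be reached from every state. ∎

### C. Proof of Theorem 3

Theorem 1 gives 3) ⇒ 2), and 2) ⇒ 1) is trivial. Rules that are not proper are covered by Theorem 2, and every rule for one user is potential. A rotation point of $\mu\oplus\mu$ yields one of $\mu^{\oplus k}$ by padding $U$ with zeros.

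It remains to consider proper rules $\mu,\nu$ for at least two users each, which are equal or both analytic. We assume that $\mu\oplus\nu$ is neither potential nor monotone, and we find a rotation point.

**Lemma 4.** *Let a bilinear form on $\mathbb R^3$ have a nonzero skew part $K$ and a nondegenerate indefinite symmetric part $S$. Then its restriction to some plane has a rotating matrix.*

*Proof:* The form $K$ vanishes exactly on the planes that contain its one-dimensional kernel. The null vectors of $S$ span $\mathbb R^3$, so some null vector $n$ is not $S$-orthogonal to this kernel. On the $S$-orthogonal complement of $n$ we then have $\det S=0$ and $\det K>0$.

Move $n$ slightly, to the side of the null cone on which its complement is indefinite. On the new complement, $\det S<0$ and $\det(S+K)=\det S+\det K>0$. ∎

A *pair* for $\mu$ consists of a regular point $p$ and a vector $f\perp\mu(p)$. Put $J=D\mu(p)$. Euler's identity $Jp=\alpha\mu(p)$ gives $f^TJp=0$. We associate with the pair the numbers

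$$a=p^TJp>0,\qquad b=p^TJf,\qquad g=f^TJf,\qquad d=ag-b^2/4 .$$

*(i) A rule that is not monotone has a pair with $d<0$.* At some regular point there is a vector $e$ with $e^TJe<0$. Write $e=\lambda p+f$ with $f\perp\mu(p)$. Then $a\lambda^2+b\lambda+g<0$, so $d<0$.

*(ii) A rule that is not potential has a pair with $b\ne0$.* Otherwise $J^Tp$ is a multiple of $\mu(p)$ at every regular point. Multiplying by $p^T$ shows that $J^Tp=\alpha\mu(p)$. Then $\nabla(p^T\mu(p))=(1+\alpha)\mu(p)$ almost everywhere. Since $\mu$ is continuous, it is potential.

*(iii) A proper rule for at least two users has a pair with $g>0$.* By Fubini's theorem there are positive vectors $x^1,x^2$, arbitrarily close to $e_1,e_2$, such that almost every point $p$ of the segment between them is regular. Along the segment put $A_i=\mu(p)^Tx^i$.

The Lipschitz function $A_2/(A_1+A_2)$ rises from nearly $0$ to nearly $1$, because $\mu$ is proper. At some regular point we therefore have $A_1\dot A_2-A_2\dot A_1>0$. There, take

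$$f=A_1x^2-A_2x^1=(p^T\mu(p))(x^2-x^1)+(A_1-A_2)\,p .$$

Then $f\perp\mu(p)$, and $g=(p^T\mu(p))(A_1\dot A_2-A_2\dot A_1)>0$.

Without loss of generality, $\mu$ is not monotone. By (i), choose a pair $(p_1,f_1)$ for $\mu$ with $d_1<0$. We can arrange that one of the following holds for a pair $(p_2,f_2)$ for $\nu$:

$$\text{(I)}\ \ b_1\ne0\text{ and }g_2>0;\qquad\qquad\text{(II)}\ \ g_1<0\text{ and }b_2\ne0 .$$

Indeed, if $b_1\neq0$, then (iii) gives (I). If $b_1=0$, then $g_1<0$, and (ii) gives (II) unless $\nu$ is potential. In that remaining case $\mu$ is not potential, so $\mu\ne\nu$ and $\mu$ is analytic. Its pairs form a connected analytic manifold, on which $b$ is not identically zero by (ii). A small perturbation of $(p_1,f_1)$ makes $b_1\ne0$ and keeps $d_1<0$, which leads to (I).

For $t>0$, consider the point $(p_1,tp_2)$ and put $\tau=t^{1+\alpha}$. The three vectors

$$\big(p_1/a_1,\,-tp_2/(\tau a_2)\big),\qquad(f_1,0),\qquad(0,tf_2)$$

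are orthogonal to the weight vector at this point. On them, the Jacobian of $\mu\oplus\nu$ induces the matrix

$$\begin{pmatrix}1/a_1+1/(\tau a_2)&b_1/a_1&-b_2/a_2\\0&g_1&0\\0&0&\tau g_2\end{pmatrix}.$$

In both cases this matrix is not symmetric. Its symmetric part has a positive first entry, and its second leading minor is $d_1/a_1^2+g_1/(\tau a_2)$. So the symmetric part is indefinite for large $\tau$. Its determinant is

$$\tau\,g_2d_1/a_1^2+g_1d_2/a_2^2 .$$

If $g_2\ne0$, this is nonzero for large $\tau$. If $g_2=0$, we are in case (II), and the determinant equals $-g_1b_2^2/(4a_2^2)\ne0$. Lemma 4 gives a rotation point, and Theorem 2 completes the proof. ∎

### D. Proof of Theorem 4

In view of Theorems 1 and 2, only the last assertion remains. Let $\mu$ be proper and not monotone, and let $\kappa(\mu)<\gamma\le1$. Then $\mu$ is not potential. We also write $\mu$ for its compositions.

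Some closed curve $x$ and some vector $\rho^0$ violate (1) with $\gamma$ in place of $\kappa$. The strict inequality survives if we move the curve into the open orthant, increase $\rho^0$ slightly, insert a short pause and mollify. After rescaling time and $\rho^0$, the curve is smooth and $1$-periodic, with $\dot x(0)=0$, $\dot x\le\rho^0$ and $\rho^0>0$. Put

$$\phi(s)=-\int_0^1\mu(x(t))^T\dot x(t+s)\,dt,\qquad\phi_0=\phi(0),\qquad\beta=\int_0^1\mu(x(t))^T\rho^0\,dt .$$

The function $\phi$ is smooth and $1$-periodic with mean zero, and

$$\phi_0>(1/\gamma-1)\,\beta\ge0. \tag{6}$$

The construction has three parts. A *ladder* of groups follows the curve $x$ at many different speeds and causes the loss. A fast *clock* sets the pace. A chain of *filters* divides the clock frequency down to that of the ladder.

#### Step 1: The ladder

**Lemma 5.** *There is a constant $C\ge1$ such that for every $P\ge2$ there are a number $k$ and a $P$-periodic curve $X:\mathbb R\to(0,\infty)^{kM}$ with Lipschitz derivative, with the following property. For all small $c,\Delta>0$, the increments*

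$$\hat v(\theta)=\dot X(\theta)+cX(\theta)$$

*are dominated by a vector $\hat\rho>0$. Whenever $\|\hat x-X(\psi)\|\le\Delta$, the score $S(s)=-\mu(\hat x)^T\hat v(\psi+s)$ satisfies, for $|s|\le P/2$,*

$$\Big|S(s)-\phi_0\log\frac P{1+|s|}\Big|\le C,\qquad|S(s)-S(0)|\le C|s|, \tag{7}$$

*and $\mu(\hat x)^T\hat\rho\le\beta\log P+C$.*

*Proof:* Implied constants do not depend on $P$. For $\omega\in[1/P,1]$ let

$$x_\omega(t)=x\big(\min\{\omega t,\lfloor\omega P\rfloor\}\big),\qquad0\le t\le P,$$

extended periodically. This curve completes as many laps as possible and then rests for a time less than $1/\omega$. We have $\dot x_\omega\le\omega\rho^0$. Since $\dot x(0)=0$, the derivative $\dot x_\omega$ is Lipschitz with constant $O(\omega^2)$.

Let $0\le s\le P$, and split the following integral at $\tau=P-s$. The rests and the incomplete laps occupy a set of length $O(1/\omega)$, so

$$-\frac1{P\omega}\int_0^P\mu(x_\omega(\tau))^T\dot x_\omega(\tau+s)\,d\tau=\Big(1-\frac sP\Big)\phi(\omega s)+\frac sP\,\phi(\omega(s-P))+O\Big(\frac1{P\omega}\Big). \tag{8}$$

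The left side is Lipschitz in $s$ with constant $O(\omega)$. Similarly,

$$\frac1{P\omega}\int_0^P\mu(x_\omega(\tau))^T\omega\rho^0\,d\tau=\beta+O\Big(\frac1{P\omega}\Big). \tag{9}$$

Integrate (8) and (9) over $[1/P,1]$ against $d\omega/\omega$. The errors and the Lipschitz constant integrate to $O(1)$, and (9) yields $\beta\log P+O(1)$.

We have $\phi(t)=\phi_0+O(|t|)$. Moreover, $\int_1^T\phi(\pm t)\,dt/t$ is bounded in $T\ge1$, because $\phi$ has mean zero. Hence

$$\int_{1/P}^1\phi(\omega s)\,\frac{d\omega}\omega=\phi_0\log\frac P{1+|s|}+O(1),\qquad|s|\le P .$$

Since $t\log(1/t)$ is bounded on $(0,1]$, the integral of (8), viewed as a $P$-periodic function, also equals $\phi_0\log\frac P{1+|s|}+O(1)$ for $|s|\le P/2$.

This proves the estimates with $c=\Delta=0$ for a continuum of groups. Group $(\omega,\tau)$ follows $x_\omega(\cdot+\tau)$, has the arrival vector $\omega\rho^0$, and carries the mass $d\omega\,d\tau/(P\omega^2)$.

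For fixed $P$ these curves form a precompact set in $C^1$. Partition the parameter set into finitely many cells on which the curve and $\omega$ vary little. For each cell of mass $m>0$ use one group, with a representative curve and arrival vector multiplied by $m^{1/(1+\alpha)}$. By homogeneity, this multiplies the contribution of the group to each inner product by $m$. A fine partition changes all bounds by at most one. So does the passage to small positive $c$ and $\Delta$, after adding $c\max_tX(t)$ componentwise to the arrival vector. ∎

#### Step 2: Linear modules

The next lemma shows that groups of users can imitate any invertible linear system in the plane. The weighted traffic this requires does not depend on the speed $\Omega$.

**Lemma 6.** *Let $A$ be an invertible $2\times2$ matrix, $K\ge1$ and $\eta>0$. There is a constant $B$ with the following property. For all $F>0$ and $\Omega\ge c>0$, there is a block of finitely many groups with an affine subspace of queue vectors, having affine coordinates $(y,z)\in\mathbb R^2\times\mathbb R$. There are increments $v(u,f)$, affine in the input $u\in\mathbb R^2$ and the cost $f\in\mathbb R$, with $v/c$ in this subspace. For $\|y\|,\|u\|,|f|\le K$ and $|z|\le2K$, the queue vector $x$ is positive and the following hold.*

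1. *The equation $\dot x=v-cx$ reads $\dot y=\Omega u-cy$, $\ \dot z=c(f-z)$.*
2. *The score is $S_0+F(u^Tm-\chi f)$. Here $S_0,m,\chi$ depend only on the state, $\|m-Ay\|\le\eta$ and $|\chi-1|\le\eta$.*
3. *A fixed vector $\tilde\rho>0$ satisfies $-\tilde\rho\le v\le\tilde\rho$ and $\mu(x)^T\tilde\rho\le BF$.*

*Proof:* Consider the set of all matrices $U^TD\mu(p)U$, where $p$ is a regular point of some composition, $U$ has two columns and $U^T\mu(p)=0$. This set is closed under addition, by concatenating blocks. It contains $U_0^TD\mu(p)U_0$ for every $U_0$, as one sees from the point $(p,p)$ and the stacked matrix $(U_0;-U_0)/\sqrt2$.

The form $e^TD\mu(p)e$ is positive for $e=p$. It is negative for some $p$ and $e$, because $\mu$ is not monotone. Taking $U_0$ of rank one and adding, we obtain every symmetric matrix. Since $\mu$ is not potential, we also obtain matrices with any prescribed skew part. The set therefore contains all $2\times2$ matrices.

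Fix $p$ and $U$ that give $-A$. Then $U$ has rank two. Append one further group and put

$$x=\big(t(p+\delta Uy),\ t'(1+\delta z)\mathbf 1\big),\qquad v=\big(t(cp+\delta\Omega Uu),\ ct'(1+\delta f)\mathbf 1\big),$$

where $t^{1+\alpha}=F/(\delta^2\Omega)$ and $(t')^{1+\alpha}=F/(c\,\delta\,\mathbf 1^T\mu(\mathbf 1))$.

Property 1) is immediate. Property 2) holds with

$$m=-\delta^{-1}U^T\mu(p+\delta Uy),\qquad\chi=(1+\delta z)^\alpha,$$

for a small $\delta$ that does not depend on $F,\Omega,c$. Let $\tilde\rho$ be the componentwise maximum of $|v|$. Since $c\le\Omega$, we get $\mu(x)^T\tilde\rho=O(F/\delta^2)$, which is 3). ∎

We call such a block a *module* of accuracy $\eta$, strength $F$ and speed $\Omega$.

#### Step 3: The system and the trap

Fix a rotating matrix $A_0$ together with the objects of Lemma 3. Choose $K\ge5$ larger than $\|y\|$, $\|u(y)\|$ and $f(y)$ on $\mathcal Y$. Choose an integer $R\ge4$ with

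$$\phi_0\log(1+R/2)\ge2C+1, \tag{10}$$

and put

$$F=3CR^3,\qquad\epsilon=\frac1{100F},\qquad\eta=\frac{\epsilon^2}{100},\qquad T_j=R^{1-j},\qquad\Omega_j=\frac{2\pi}{T_j}.$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=-\epsilon+\mathrm i/2$ and $\xi^*=\zeta/(\mathrm i-\zeta)$, so that $|\xi^*-1|\le4\epsilon$. Let $B$ be the constant of Lemma 6 for multiplication by $\zeta$ and accuracy $\eta$. Put $C'=C+2BF+1$.

None of these constants depends on $P$. By (6), we can choose a multiple $P$ of $R$ with

$$\phi_0\log P-C'>(1/\gamma-1)(\beta\log P+C'). \tag{11}$$

Apply Lemma 5 with this $P$, with $c\le\eta\,\Omega_0$, and with $\Delta$ so small that the $\Delta$-neighborhood of $X$ lies in the open orthant. Three further parameters $l,Q,\ell$ will be fixed in Step 5. The system consists of the following blocks.

- The ladder, with state $\hat x$ and increment $\hat v(\theta)$.
- Filters $j=0,\dots,\ell-1$, with states $(y_j,z_j)$. Filter $j$ is a module for $\zeta$ of accuracy $\eta$, strength $F2^{-j}$ and speed $\Omega_j$. Its input is $e^{\mathrm i\Omega_j\theta}+d_j$ and its cost is $|d_j|^2/2$.
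- The clock, with state $(y_\ell,z_\ell)$. It is a module for $A_0$ of accuracy $\epsilon/(4KQ)$, strength $QF2^{-\ell}$ and speed $\Omega_\ell$. Its input is $u(y')$ and its cost is $f(y')$.

The compact set $\mathcal V$ consists of the joint increments with

$$\theta\in\mathbb R/P\mathbb Z,\qquad|d_j|\le2,\qquad y'\in\mathcal Y,\qquad\Theta(y')\equiv\Omega_\ell\theta\pmod{2\pi}.$$

The vector $\rho$ consists of $\hat\rho$ and the vectors $\tilde\rho$. The subspace $E$ is the product of the whole ladder space and the subspaces of the modules.

Let $\mathcal T\subset E$ be the set of states for which there is a *phase* $\psi\in\mathbb R/P\mathbb Z$ with $\Omega_\ell\psi\equiv\Theta(y_\ell)$ and

$$\|\hat x-X(\psi)\|\le\Delta,\qquad|\xi_j-\xi^*|\le\epsilon\ \ (j<\ell),\qquad\Lambda(y_\ell)\le l,\qquad|z_j|\le2K\ \ (j\le\ell). \tag{12}$$

Here $\xi_j=e^{-\mathrm i\Omega_j\psi}\zeta y_j$, and $l>0$ is so small that $\{\Lambda\le l\}\subset\operatorname{int}\mathcal Y$. The set $\mathcal T$ is compact, lies in the open orthant, and contains a point at which all inequalities are strict.

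The phase is unique. Indeed, two phases $\psi,\psi'$ differ by a multiple of $T_\ell$. Suppose that they differ by a multiple of $T_{j+1}$, with $j<\ell$. Then $e^{\mathrm i\Omega_j(\psi'-\psi)}$ is an $R$-th root of unity, and by (12) it is within $3\epsilon$ of $1$. It therefore equals $1$, so the phases differ by a multiple of $T_j$. By induction they differ by a multiple of $R$. If $\psi'\neq\psi$, the two estimates that (7) gives for the score of $\hat v(\psi')$ contradict (10).

The congruence for $\psi$ has finitely many smooth local branches. By uniqueness and compactness, $\psi$ extends smoothly to a neighborhood of $\mathcal T$ in $E$. After squaring the norms, (12) thus has the form required in Lemma 2.

#### Step 4: The choice of the scheduler

Fix a state in $\mathcal T$ and a choice $(\theta,(d_j),y')$ of maximal score. Write $\theta=\psi+s$ with $|s|\le P/2$.

The variable $d_j$ enters the score only through a multiple of $d_j^Tm_j-\chi_j|d_j|^2/2$. Hence $d_j=m_j/\chi_j$, and

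$$|d_j-\zeta y_j|\le3\eta . \tag{13}$$

We compare the maximizer with the admissible *reference choice* $(\psi,(d_j),y_\ell)$. The part of the score of filter $j$ that depends on $\theta$ is $F2^{-j}\operatorname{Re}(e^{-\mathrm i\Omega_js}\xi_j')$. Here $\xi_j'=e^{-\mathrm i\Omega_j\psi}m_j$ satisfies $|\xi'_j-1|\le6\epsilon$. For the clock we use Lemma 3 and the stated accuracy. The gain of the maximizer over the reference is nonnegative, so

$$0\le S(s)-S(0)+\sum_{j<\ell}F2^{-j}\Big(6\epsilon\min\{1,\Omega_j|s|\}-\sin^2\frac{\Omega_js}2\Big)+F2^{-\ell}\big(\epsilon-Q\,\mathcal D(y_\ell,y')\big). \tag{14}$$

If $|s|>T_0/2$, then $S(s)-S(0)\le-1$ by (7) and (10). The terms containing $\epsilon$ sum to at most $12\epsilon F<1$, which contradicts (14). Hence $|s|\le T_0/2$.

Now suppose that $|s|\le T_j/2$ for some $j\le\ell$. By (7), $S(s)-S(0)\le CR\,2^{-j}$. The terms containing $\epsilon$ sum to at most

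$$6\epsilon F\Big(\sum_{i<j}2^{-i}\pi R^{i-j}+\sum_{i\ge j}2^{-i}\Big)\le6\epsilon F(\pi+2)\,2^{-j}\le2^{-j}.$$

Together these contributions are at most $2CR\,2^{-j}$. If $j<\ell$ and $|s|>T_{j+1}/2$, the $j$-th sine term subtracts at least

$$F2^{-j}\sin^2\frac\pi{2R}\ge\frac{F2^{-j}}{R^2}=3CR\,2^{-j}.$$

This again contradicts (14). By induction $|s|\le T_\ell/2$. Applying the bound with $j=\ell$ then gives

$$\Omega_\ell|s|\le\pi,\qquad\mathcal D(y_\ell,y')\le1/Q. \tag{15}$$

#### Step 5: Verification of Lemma 2

Dots denote derivatives along $\dot x=v-cx$, except that $\dot X$ is the derivative of the curve $X$. Let $C_P$ be the sum of $\max\|\dot X\|$ and the Lipschitz constant of $\hat v$. Fix a positive $\epsilon_1\le\eta$ with $C_P\epsilon_1<c\Delta$.

*Clock.* We have

$$\dot y_\ell/\Omega_\ell=u(y')-cy_\ell/\Omega_\ell,\qquad\dot\psi=\nabla\Theta(y_\ell)^T\dot y_\ell/\Omega_\ell,\qquad\Omega_\ell s\equiv\Theta(y')-\Theta(y_\ell).$$

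First choose $l$ so that $|\nabla\Theta^Tu-1|\le\epsilon_1/2$ on $\{\Lambda\le l\}$. By (15), $y'-y_\ell\to0$ as $Q\to\infty$, uniformly in the state and in $\ell$. We can therefore fix $Q$ such that, for all large $\ell$,

$$\Omega_\ell|s|\le\epsilon_1,\qquad|\dot\psi-1|\le\epsilon_1,\qquad\dot\Lambda<0\ \text{ whenever }\Lambda(y_\ell)=l. \tag{16}$$

The constant $B'$ of Lemma 6 for the clock depends on $Q$ but not on $\ell$. We fix $\ell$ so large that, in addition, $\Omega_\ell\ge1$ and $B'QF2^{-\ell}\le1$.

*Filters.* Differentiation gives

$$\frac{\dot\xi_j}{\Omega_j}=-\mathrm i\dot\psi\,\xi_j+\zeta\big(e^{\mathrm i\Omega_js}+e^{-\mathrm i\Omega_j\psi}d_j\big)-\frac c{\Omega_j}\xi_j=(\zeta-\mathrm i)(\xi_j-\xi^*)+\varepsilon_j .$$

By (13), (16) and $|\xi_j|\le2$, we have $|\varepsilon_j|\le3\epsilon_1+5\eta<\epsilon^2$. Since $\operatorname{Re}(\zeta-\mathrm i)=-\epsilon$, the distance $|\xi_j-\xi^*|$ decreases strictly whenever it equals $\epsilon$. For every module, $\dot z_j=c(f-z_j)$ points strictly inward at $|z_j|=2K$.

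*Ladder.* The deviation $e=\hat x-X(\psi)$ satisfies

$$\dot e=-ce+\hat v(\psi+s)-\hat v(\psi)+(1-\dot\psi)\dot X(\psi).$$

By (16), the terms after $-ce$ have total norm at most $C_P\epsilon_1<c\Delta$. So $\|e\|$ decreases strictly whenever it equals $\Delta$. This completes the proof of (4).

*Load.* By property 3) of Lemma 6, all modules together contribute at most $2BF+1$ to $\mu(x)^T\rho$. The same number bounds the absolute value of their total score. With Lemma 5, the reference choice has score at least $\phi_0\log P-C'$, while $\mu(x)^T\rho\le\beta\log P+C'$. Inequality (11) now gives (5).

By Lemma 2, the composition of all these groups fails at load $\gamma$. ∎

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

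[2] A. Eryilmaz, R. Srikant and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[3] K. Ross, N. Bambos and G. Michailidis, "Cone schedules for processing systems in fluctuating environments," arXiv:1105.0417.

[4] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, 2009.

[5] E. Leonardi, "Throughput optimal scheduling policies in networks of constrained queues," arXiv:1304.2554.

[6] C. Zhou and G. Wunder, "A fundamental characterization of stability in broadcast queueing systems," arXiv preprint, April 2009.

[7] G. Wunder, C. Zhou and M. Kasparick, "Stability and cost optimization in controlled random walks using scheduling fields," arXiv:1301.1917.

[8] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

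[9] M. Hough, "Convergence of the Frank-Wolfe algorithm for monotone variational inequalities," arXiv:2603.12104.

[10] S. Hart and A. Mas-Colell, "A general class of adaptive strategies," *J. Econ. Theory*, vol. 98, 2001.

[11] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games Econ. Behav.*, vol. 11, 1995.

[12] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751.

[13] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

[14] C. Joo, X. Lin and N. B. Shroff, "Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[15] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

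[16] J. G. Dai and B. Prabhakar, "The throughput of data switches with and without speedup," *Proc. IEEE INFOCOM*, 2000.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Springer, 1999.
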